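# Every Measurable Non-Polynomial Activation Yields Superlinear VC Dimension with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear lower bounds on the VC dimension of networks with one hidden layer have been obtained separately for particular neuron types. We prove a bound that holds for every Lebesgue measurable activation function other than a polynomial. With $n$ real inputs, $k$ hidden units, a linear output and unrestricted weights, the VC dimension is at least $(1-o(1))\,nk\log_2 k$ as $k\to\infty$, provided that $n\ge(\log_2k)^3$. The constant $1$ is best possible. With a constant depending on the activation, the bound $\Omega(nk\log k)$ holds for all $n\ge4$ and large $k$. Polynomial activations, in contrast, give $O(nk)$. The results apply in particular to networks with one hidden layer of product units.

## 1 Introduction

The Vapnik-Chervonenkis (VC) dimension of a threshold unit is linear in its number of weights, whereas that of a threshold network can be superlinear. Maass [12] proved this for networks with several hidden layers. Sakurai [14] obtained the order $nk\log k$ for one hidden layer of $k$ threshold units with sufficiently many real inputs $n$, with upper and lower bounds a constant factor apart. Csikós, Mustafa and Kupavskii [4] established the same order for unions of $k$ half-spaces in every dimension $n\ge4$.

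Superlinear bounds are also known for sigmoidal networks [9], piecewise linear networks [2] and networks with local receptive fields [16]. Schmitt [15] proved one for product unit networks with two hidden layers and asked for the VC dimension with one hidden layer. He interprets such bounds as evidence that neurons gain power when they cooperate.

Each of these proofs exploits the particular shape of the neuron. We ask which neurons show the effect, and find that, among measurable activation functions, polynomials are the only exception. No continuity, monotonicity, boundedness or limiting behaviour is needed, and one hidden layer suffices.

The size of the effect also has a universal minimum. For $n\ge(\log_2k)^3$ and $k\to\infty$, every measurable non-polynomial activation gives VC dimension at least $(1-o(1))\,nk\log_2k$. This matches the classical counting bound for threshold units. Thus, in this range, no such activation has asymptotically smaller VC dimension than the threshold function. For arbitrary $n\ge4$ we obtain the same order of growth, with a constant that depends on the activation. Leshno, Lin, Pinkus and Schocken [11] showed that a continuous activation yields universal approximation exactly when it is not a polynomial. Our results show that the same condition characterizes superlinear VC dimension.

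The proof has an analytic and a combinatorial part. We first show that, unless some fixed network already has infinite VC dimension, the activation can imitate one of two shapes: a spike, by means of a finite difference, or a ramp. A direct use of these shapes would lose a factor in the bound, which for spikes depends on the activation. The combinatorial part removes this loss by sharing the cost of cancellation among many units.

The idea of letting each input weight select about $\log_2k$ labels goes back to Sakurai [14]. Our starting point was its use in [15, Lemma 2], where a spike is all that is required of the neuron.

## 2 Networks with One Hidden Layer and VC Dimension

For $\sigma:\mathbb R\to\mathbb R$, let $\mathcal N_\sigma(n,k)$ be the class of functions

$$f(x)=\gamma_0+\sum_{j=1}^k\gamma_j\,\sigma(w_j\cdot x+b_j),\qquad x\in\mathbb R^n,$$

with arbitrary real parameters. We call $\gamma_j$ the *output weight* of the $j$-th hidden node. A finite set is *shattered* if each of its subsets is obtained by intersecting it with some set $\{x:f(x)\ge0\}$. The *VC dimension* $V_\sigma(n,k)$ is the supremum of the cardinalities of shattered sets. It is nondecreasing in $n$ and $k$, and it may be infinite.

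A *product unit* computes $x_1^{w_1}\cdots x_n^{w_n}$ with adjustable real exponents. On positive inputs, a network with $k$ hidden product units and a linear output becomes $\mathcal N_{\exp}(n,k)$ when logarithms of the inputs are taken.

Throughout, $\log$ has base $2$ and $[m]=\{1,\dots,m\}$. We write $e_i$ for a unit vector and $\mathbf 1[\cdot]$ for the truth value of a condition. "Measurable" refers to Lebesgue measure, and a function counts as a polynomial only if it equals one everywhere. We put $\Delta_h\sigma(t)=\sigma(t+h)-\sigma(t)$. The $r$-th difference $\Delta_h^r\sigma$ is computed by $r+1$ hidden nodes.

We need a theorem of Dudley [5]: for every probability measure $\mu$, a class of measurable sets with finite VC dimension is totally bounded in the distance $\mu(A\triangle B)$. It has the following consequence.

> **(C)** If $\sigma$ is measurable and $V_\sigma(1,k)<\infty$, then every subfamily of $\mathcal N_\sigma(1,k)$ that is uniformly bounded on $[-2,2]$ is relatively compact in $L^1[-2,2]$.

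Indeed, Dudley's theorem applies to the class of all level sets $\{f\ge\theta\}$, because $\gamma_0$ is adjustable. A function with $|f|\le C$ is within $\varepsilon$ of $-C+\varepsilon\sum_{1\le i\le 2C/\varepsilon}\mathbf 1[f\ge -C+i\varepsilon]$, so total boundedness passes from the sets to the functions.

## 3 Superlinear Lower Bound for Non-Polynomial Activations

The following is our main result.

**Theorem 1.** *Let $\sigma:\mathbb R\to\mathbb R$ be measurable and not a polynomial. For every $\delta>0$ there is $k_0=k_0(\sigma,\delta)$ such that*

$$V_\sigma(n,k)\ \ge\ (1-\delta)\,nk\log k\qquad\text{for all }k\ge k_0\text{ and }n\ge(\log k)^3 .$$

The proof uses two definitions. Let $r\ge0$. We say that $\sigma$ *has spikes of order $r$* if for all $\varepsilon>0$ and all integers $M\ge1$ there are reals $a,b,h,\gamma$ with

$$\bigl|\gamma\,\Delta_h^r\sigma(b+au)-\mathbf 1[u=0]\bigr|\le\varepsilon\qquad\text{for all integers }|u|\le M. \tag{1}$$

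We say that $\sigma$ *has ramps* if for every $\varepsilon>0$ there is $\rho>1$ such that, for every $M\ge\rho$, some function $g(u)=\gamma\,\sigma(b+au)$ satisfies the following conditions.

- **(R1)** $|g(u)|\le\varepsilon$ for all $u\in[\rho,M]$.
- **(R2)** For each $\theta\in[0,1]$ there is $\beta(\theta)\in[0,\rho]$ such that $|g(\beta(\theta)+u)-\theta|\le\varepsilon$ for all $u\in[0,1]$.

It is essential that $\rho$ does not depend on $M$. As examples, $1/\cosh$, the threshold function and $\max(t,0)$ have spikes of order $0$, $1$ and $2$, respectively. The exponential function has ramps but no spikes.

**Lemma 2.** *Let $\sigma$ be measurable and not a polynomial. Then $V_\sigma(1,k)=\infty$ for some $k$, or $\sigma$ has spikes of some order, or $\sigma$ has ramps.*

*Proof.* Assume that the first two alternatives fail. Then (C) holds for every $k$.

Fix $r$, and take $\varepsilon,M$ for which (1) has no solution. Let $\varphi=\Delta_h^r\sigma$ with $h$ arbitrary, and let $b\in\mathbb R$ and $A>0$. Put

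$$E=\{t\in[b-A,b+A]:|\varphi(t)|\ge\varepsilon|\varphi(b)|\}.$$

For every $a\in[0,A/M]$ there is an integer $u$ with $0<|u|\le M$ and $b+au\in E$. Otherwise $\varphi(b)\neq0$, and $\gamma=1/\varphi(b)$ would solve (1). Hence the $2M$ sets $(E-b)/u$ cover $[0,A/M]$, and $E$ has measure at least $A/(2M^2)$.

Thus there is $\eta_r>0$, independent of $h$, $b$ and $A$, such that

$$\operatorname{meas}\{t\in[b-A,b+A]:|\varphi(t)|\ge\eta_r|\varphi(b)|\}\ \ge\ \eta_rA. \tag{2}$$

With $K_r=\eta_r^{-2}$ this gives

$$|\Delta_h^r\sigma(b)|\ \le\ K_r\int_{-1}^1|\Delta_h^r\sigma(b+At)|\,dt . \tag{3}$$

**Claim 3.** *The function $\sigma$ is continuous. Moreover, there is a function $\omega$ with $\omega(h)\to0$ as $h\to0$ such that for all $b$, all $A>0$ and all $|h|\le1$,*

$$|\sigma(b+Ah)-\sigma(b)|\ \le\ \omega(h)\sup_{[b-2A,\,b+2A]}|\sigma| . \tag{4}$$

The measure of $\{t\in[-T-1,T+1]:|\sigma(t)|\ge y\}$ tends to $0$ as $y\to\infty$. So (2), with $r=0$ and $A=1$, shows that $\sigma$ is bounded on each interval $[-T,T]$.

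Consider all functions $f(t)=\gamma\sigma(b+At)$ with $|f|\le1$ on $[-2,2]$. By (C) they form a relatively compact subset of $L^1[-2,2]$. Therefore $\int_{-1}^1|\Delta_hf|\to0$ as $h\to0$, uniformly in $f$. By (3) we have $|\Delta_hf(0)|\le K_1\int_{-1}^1|\Delta_hf|$. This yields (4), and with it Claim 3.

**Claim 4.** *There is no integer $D\ge0$ with $\sigma(t)=O((1+|t|)^D)$.*

Suppose that there is such a $D$, and let $r=D+1$. A continuous function whose $r$-th differences all vanish is a polynomial of degree less than $r$. (This classical fact is clear for smooth functions and follows in general by mollifying.) Hence $\varphi=\Delta_h^r\sigma$ is not identically zero for some $h$.

The quantity $S_R=\max_{|t|\le R}|\varphi(t)|$ is nondecreasing, eventually positive and $O(R^D)$. So $S_{2R}\le2^rS_R$ along some sequence $R\to\infty$. Along this sequence the functions $f_R(t)=\varphi(Rt)/S_R$ belong to $\mathcal N_\sigma(1,r+1)$ and are bounded by $2^r$ on $[-2,2]$.

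Applying (3) with $A=R$ at a point where $S_R$ is attained gives $\int_{-2}^2|f_R|\ge1/K_r$. By (C), a subsequence converges in $L^1[-2,2]$ to a nonzero limit. But for every smooth $\psi$ with compact support in $(-2,2)$,

$$\int f_R\,\psi=\frac1{S_R}\int\sigma(Rt)\,\Delta^r_{-h/R}\psi(t)\,dt=O(R^{D-r})\longrightarrow0 .$$

So the limit is zero. This contradiction proves Claim 4.

We now construct ramps. Let $0<\varepsilon<1$ and $Q=2/\varepsilon$. Choose $h_0\in(0,1]$ such that $Q\,\omega(h)\le\varepsilon/2$ for $|h|\le h_0$, and put $\rho=4/h_0$. Let $M\ge\rho$ be given.

For large $j$, let $T_j$ be the least $T$ with $\max_{|t|\le T}|\sigma(t)|=Q^j$. By the two claims, these numbers exist and increase to infinity. Put $d_j=T_j-T_{j-1}$. If $T_j/d_j$ were bounded, then $T_j$ would grow geometrically, contrary to Claim 4. So $T_{j_0}/d_{j_0}\ge M$ for some $j_0$.

Since $\sum d_j$ diverges, there is a least $j\ge j_0$ with $d_{j+1}\ge d_j/2$. For this $j$ we have $d_j\le d_{j_0}$, and hence $T_j/d_j\ge M$. Choose a sign such that $|\sigma(\pm T_j)|=Q^j$ and define

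$$G(v)=\frac{\sigma(\pm(T_j-d_jv))}{\sigma(\pm T_j)} .$$

Then $G(0)=1$, $|G|\le\varepsilon/2$ on $[1,M]$, and $|G|\le Q$ on $[-1/2,M]$. From (4) with $A=d_j/4$ we obtain

$$|G(v+h/4)-G(v)|\le\varepsilon/2\qquad\text{for }v\in[0,1],\ |h|\le h_0 .$$

The function $g(u)=G(u/\rho)$ satisfies (R1). Given $\theta\in[0,1]$, continuity provides $v\in[0,1]$ with $G(v)=\max(\theta,\varepsilon/2)$. Then $\beta(\theta)=\rho v$ satisfies (R2). □

In the networks below, a hidden node carries a fixed binary word, and its input weights decide where this word is placed. We therefore need one list of words that can be rearranged to fit any labelling. The sets $R_\tau$ in the next lemma form a weak design in the sense of Raz, Reingold and Vadhan [13].

**Lemma 5.** *Fix $0<\delta<1$. For all large $N$, with $s=\lfloor(1-\delta)\log N\rfloor$, there are a number $q=O((\log N)^2)$, sets $R_1,\dots,R_N\subseteq[q]$ of cardinality $s$, and words $\kappa_1,\dots,\kappa_P\in\{0,1\}^q$ with $P\le(1+\delta)N$ that have the following property.*

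*For any patterns $\pi_\tau:R_\tau\to\{0,1\}$, $\tau\in[N]$, there are pairwise disjoint sets $\Lambda_\tau\subseteq[P]$ with $|\Lambda_\tau|\le s$ such that*

$$v_\tau=\sum_{j\in\Lambda_\tau}\kappa_j$$

*belongs to $\{0,1\}^q$ and agrees with $\pi_\tau$ on $R_\tau$.*

*Proof.* Let $\xi=\delta/10$, $w=\lceil2s/\xi\rceil$ and $q=sw$. Divide $[q]$ into $s$ blocks of size $w$. Each $R_\tau$ will contain one element from every block. If $R$ is such a set and $R'$ is a uniformly random one, then $2^{|R\cap R'|}$ has expectation $(1+1/w)^s\le1+\xi$. Hence we can choose the sets successively so that

$$\sum_{\tau'<\tau}\bigl(2^{|R_\tau\cap R_{\tau'}|}-1\bigr)\le\xi N\qquad\text{for every }\tau.$$

For large $N$ and every $A\subseteq[N]$, it follows that

$$\sum_{\tau,\tau'\in A}2^{|R_\tau\cap R_{\tau'}|}\le|A|^2+2\xi N|A|+2^s|A|\le(1+3\xi)N|A|. \tag{5}$$

By a *subcube* we mean the set of all words that show a given pattern on a given $R_\tau$. There are at most $N^2$ subcubes. Let $\mu$ be the uniform measure on $\{0,1\}^q$, and put

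$$t=\lceil2^s/\xi\rceil,\qquad P_0=\lceil(1+4\xi)N\rceil,\qquad E=N^{1-\delta/3}.$$

Choose $\kappa_1,\dots,\kappa_{P_0}$ independently according to $\mu$. By Hoeffding's inequality, a fixed set $U$ violates

$$|\{j\le P_0:\kappa_j\in U\}|\ge P_0\,\mu(U)-E \tag{6}$$

with probability at most $\exp(-N^{1-2\delta/3})$. There are at most $N^{2t}=\exp(O(N^{1-\delta}\log N))$ unions of $t$ subcubes, repetitions allowed. So we can fix the words such that (6) holds for all these unions.

Now let patterns $\pi_\tau$ be given, with corresponding subcubes $Z_\tau$, and let $A\subseteq[N]$ be nonempty. Draw $\tau_1,\dots,\tau_t$ independently and uniformly from $A$. By (5), some outcome satisfies

$$\sum_{i,i'}2^{|R_{\tau_i}\cap R_{\tau_{i'}}|}\le t2^s+t^2(1+3\xi)\frac N{|A|}\le t^2(1+4\xi)\frac N{|A|}.$$

We have $\mu(Z_\tau)=2^{-s}$ and $\mu(Z_\tau\cap Z_{\tau'})\le2^{-2s+|R_\tau\cap R_{\tau'}|}$. The Cauchy-Schwarz inequality therefore gives

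$$\mu\Bigl(\bigcup_iZ_{\tau_i}\Bigr)\ge\frac{\bigl(\sum_i\mu(Z_{\tau_i})\bigr)^2}{\sum_{i,i'}\mu(Z_{\tau_i}\cap Z_{\tau_{i'}})}\ge\frac{|A|}{(1+4\xi)N}.$$

By (6), at least $|A|-E$ indices $j$ satisfy $\kappa_j\in\bigcup_{\tau\in A}Z_\tau$. This holds for every $A$. By the deficiency form of Hall's theorem, all but at most $E$ of the $\tau$ can be assigned distinct indices $j$ with $\kappa_j\in Z_\tau$. For these we take $\Lambda_\tau=\{j\}$.

Finally, append $\lceil E\rceil$ copies of each unit vector to the list. Each remaining $\tau$ receives its own copy of $e_c$ for every $c\in R_\tau$ with $\pi_\tau(c)=1$. The list has length $P_0+q\lceil E\rceil\le(1+\delta)N$. □

A spike of order $r$ takes $r+1$ nodes. The next construction reduces the average cost to $1+o(1)$ nodes.

**Lemma 6.** *Suppose that $\sigma$ has spikes of order $r$, and let $0<\delta<1$. Then $V_\sigma(n,k)\ge(1-4\delta)nk\log k$ for all large $k$ and all $n\ge(\log k)^3$.*

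*Proof.* Put

$$d=\lceil(\log k)^{5/2}\rceil,\qquad p=\binom dr,\qquad N=\Bigl\lfloor\frac{k}{(1+2\delta)p}\Bigr\rfloor .$$

Take the sets and words of Lemma 5, and let $m=n-1-q-d$. As $k\to\infty$ we have $\log N\sim\log k$ and $m\sim n$, uniformly for $n\geq(\log k)^3$. We shatter the set of all inputs

$$(e_l,\ \tau,\ e_c,\ \chi_J)\in\mathbb R^m\times\mathbb R\times\mathbb R^q\times\mathbb R^d,$$

where $l\in[m]$, $\tau\in[N]$, $c\in R_\tau$, and $\chi_J$ is the indicator vector of an $r$-element set $J\subseteq[d]$. We call $l$ the *axis* of the input. For large $k$, the number of inputs is $mNsp\ge(1-4\delta)nk\log k$.

Fix a labelling of the inputs by $0$ and $1$. For each pair $(l,J)$ the labels form patterns $\pi_1,\dots,\pi_N$, and Lemma 5 supplies sets $\Lambda_\tau^{l,J}$. Put $\alpha(l,J,j)=\tau$ if $j\in\Lambda_\tau^{l,J}$, and $\alpha(l,J,j)=0$ if there is no such $\tau$.

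Choose $a,b,h,\gamma$ satisfying (1) with $M=2N$ and $\varepsilon=1/(3P)$. For $I\subseteq[d]$, $\kappa\in\{0,1\}^q$ and $\alpha\in\{0,\dots,N\}$, define

$$U_{I,\kappa,\alpha}(\tau,c,J')=\sigma\bigl(b+au+h|I\cap J'|\bigr),\qquad u=\tau-\alpha+N(1-\kappa(c)).$$

Here $u$ is an integer with $|u|\le2N$. It is zero if and only if $\tau=\alpha$ and $\kappa(c)=1$.

For any $\alpha_1,\dots,\alpha_m$, a single hidden node computes $U_{I,\kappa,\alpha_l}$ on axis $l$ simultaneously for all $l$: its weight on the $l$-th coordinate is $-a\alpha_l$. We say that this node has *type* $(I,\kappa)$ and *position* $\alpha_l$ on axis $l$. Positions may differ between axes, while the type and the output weight are common to all of them.

For $r$-element sets $J,J'$ and every real $t$,

$$\sum_{I\subseteq J}(-1)^{r-|I|}\sigma(t+h|I\cap J'|)=\mathbf 1[J=J']\,\Delta_h^r\sigma(t). \tag{7}$$

For $J=J'$ this is the binomial expansion of $\Delta_h^r$. Otherwise, an element of $J\setminus J'$ pairs off the terms with opposite signs. Now consider

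$$F_l=\gamma\sum_{|J|=r}\ \sum_{j=1}^P\ \sum_{I\subseteq J}(-1)^{r-|I|}\,U_{I,\kappa_j,\alpha(l,J,j)} .$$

By (7) and (1), the value $F_l(\tau,c,J')$ is within $1/3$ of $\sum_{j\in\Lambda_\tau^{l,J'}}\kappa_j(c)$, which is the prescribed label. It therefore suffices to compute $F_l-1/2$ on every axis $l$ with one network.

The terms with $I=J$ take $pP$ nodes. For each $I$ with $|I|<r$ it remains to compute, up to a constant factor,

$$F_{I,l}=\sum_{J\supseteq I}\sum_{j=1}^PU_{I,\kappa_j,\alpha(l,J,j)} .$$

The value of $U_{I,\kappa,\alpha}$ at an input depends on $\kappa$ only through the bit $\kappa(c)$. Writing $|\kappa|$ for the number of ones in $\kappa$, we therefore have

$$U_{I,\kappa,\alpha}=(1-|\kappa|)\,U_{I,0,\alpha}+\sum_{i=1}^q\kappa(i)\,U_{I,e_i,\alpha}.$$

Substituting and collecting terms gives

$$F_{I,l}=\sum_{z\in\{0,e_1,\dots,e_q\}}\ \sum_{\alpha=0}^N\nu_{z,\alpha,l}\,U_{I,z,\alpha}$$

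with integer coefficients. These have two properties.

- The sum $\nu_z=\sum_{\alpha=0}^N\nu_{z,\alpha,l}$ does not depend on $l$, because every axis uses the same list of words.
- For $\alpha\ge1$ we have $|\nu_{z,\alpha,l}|\le pq$. Indeed, each $J$ contributes either a coordinate of $v_\alpha$ or the number $|\Lambda_\alpha|-|v_\alpha|$, in the notation of Lemma 5.

Fix $z$, and let $L=\lceil\log(2pq+1)\rceil$. For every $\alpha\ge1$ we use $L+1$ nodes of type $(I,z)$. One has output weight $-pq$ and position $\alpha$ on all axes. The others have output weights $2^i$ for $0\le i<L$. On axis $l$, the node with weight $2^i$ has position $\alpha$ if the $i$-th binary digit of $\nu_{z,\alpha,l}+pq$ is $1$, and position $0$ otherwise. This produces the correct coefficients for all $\alpha\ge1$.

We add one node of type $(I,z)$ with position $0$ on all axes. Its output weight is chosen so that the output weights of this type sum to $\nu_z$. Then the coefficient for $\alpha=0$ is also correct on every axis.

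Thus $F_{I,l}$ is computed exactly, for all $l$ at once, by $O(Nq\log(pq))$ nodes. Since $r$ is fixed, there are $O(p/d)$ sets $I$ with $|I|<r$. Moreover, $q\log(pq)=O((\log k)^2\log\log k)=o(d)$. The total number of nodes is therefore at most $(1+\delta)pN+o(pN)\le k$. □

A ramp, once switched on, affects all later inputs on its axis. We let each new word outweigh its predecessors and cancel the accumulated sum at long intervals.

**Lemma 7.** *Suppose that $\sigma$ has ramps, and let $0<\delta<1$. Then $V_\sigma(n,k)\ge(1-4\delta)nk\log k$ for all large $k$ and all $n\ge(\log k)^3$.*

*Proof.* Put

$$T=\lceil(\log k)^{5/2}\rceil,\qquad B=\lceil1/\delta\rceil,\qquad N=\Bigl\lfloor\frac k{(1+2\delta)T}\Bigr\rfloor .$$

Take the sets and words of Lemma 5, and let $m=\lfloor(n-q-T)/(B+1)\rfloor$. Choose $\rho$ for $\varepsilon=2^{-T-2}/k$, and then a ramp $g$ for $M=\rho^{NT}+3\rho$.

An *axis* is now a pair $(l,i)\in[m]\times[B]$. For every axis, every $\tau\in[N]$, every *level* $t\in[T]$ and every $c\in R_\tau$, take the input

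$$(\rho^{-\nu}e_{(l,i)},\ e_l,\ e_c,\ e_t)\in\mathbb R^{mB}\times\mathbb R^m\times\mathbb R^q\times\mathbb R^T,\qquad\nu=(\tau-1)T+t .$$

These inputs have at most $n$ coordinates. For large $k$ their number satisfies

$$mBNTs\ge(1-o(1))\frac{(1-\delta)^2}{1+2\delta}\,nk\log k\ge(1-4\delta)nk\log k.$$

We specify a hidden node by a word $\kappa\in\{0,1\}^q$, a set of levels $L\subseteq[T]$, *amplitudes* $\theta_l\in[0,1]$ and *starting times* $\alpha_{l,i}\in[NT+1]$. It computes $g(u)$, where

$$u=\rho^{\alpha_{l,i}-\nu}+\beta(\theta_l)+\rho(1-\kappa(c))+\rho\,\mathbf 1[t\notin L].$$

This $u$ is a linear function of the input. If $\nu\ge\alpha_{l,i}$, $\kappa(c)=1$ and $t\in L$, then $u-\beta(\theta_l)\in[0,1]$. In all other cases $u\in[\rho,M]$. By (R1) and (R2), the output of the node is within $\varepsilon$ of its *ideal value*

$$\theta_l\,\kappa(c)\,\mathbf 1[t\in L]\,\mathbf 1[\nu\ge\alpha_{l,i}].$$

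In particular, the starting time $NT+1$ keeps the node switched off on that axis.

Fix a labelling. For each triple $(l,i,t)$, Lemma 5 supplies sets $\Lambda_\tau^{l,i,t}$ and vectors $v_\tau^{l,i,t}$ such that $v_\tau^{l,i,t}(c)$ is the label of the input indexed by $(l,i,\tau,t,c)$. We use three groups of nodes.

1. For each $t\in[T]$ and $j\in[P]$, take a node with word $\kappa_j$, all levels, all amplitudes $1$ and output weight $2^t$. On axis $(l,i)$ it starts at time $(\tau-1)T+t$ if $j\in\Lambda_\tau^{l,i,t}$. It stays off if there is no such $\tau$.
2. For each $i\in[B]$, $\tau\in[N]$ and $c\in[q]$, take a node with word $e_c$, all levels, output weight $-2^{T+1}$ and amplitudes
$$\theta_l=2^{-T-1}\sum_{t=1}^T2^t\,v_\tau^{l,i,t}(c).$$
It starts at time $\tau T+1$ on the axes $(l,i)$, $l\in[m]$, and stays off on the others.
3. For each $t\in[T]$, take a node with the all-ones word, level set $\{t\}$, all amplitudes and starting times $1$, and output weight $1-2^t$.

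At the input indexed by $(l,i,\tau,t,c)$, the ideal contribution of the first group is

$$\sum_{\tau'<\tau}\sum_{t'=1}^T2^{t'}v_{\tau'}^{l,i,t'}(c)+\sum_{t'=1}^t2^{t'}v_\tau^{l,i,t'}(c).$$

The second group cancels the double sum, and the third adds $1-2^t$. The result is at least $1$ if the label $v_\tau^{l,i,t}(c)$ is $1$, and at most $-1$ otherwise.

Since $q=o(T)$, the number of nodes is $TP+BNq+T\le(1+\delta)NT+o(NT)\le k$. The true output therefore differs from the ideal one by at most $k2^{T+1}\varepsilon=1/2$, and has the required sign. □

The three cases can now be put together.

*Proof (Theorem 1).* We may assume $\delta<1$. Apply Lemma 2. If $V_\sigma(1,k_1)=\infty$, then $V_\sigma(n,k)=\infty$ for all $n\geq1$ and $k\ge k_1$. In the other two cases, use Lemma 6 or Lemma 7 with $\delta/4$ in place of $\delta$. □

The choice $\sigma=\exp$ gives the following bound.

**Corollary 8.** *A network with $n$ positive inputs, one hidden layer of $k$ product units and a linear output has VC dimension at least $(1-o(1))\,nk\log k$ as $k\to\infty$ with $n\ge(\log k)^3$.*

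For comparison, the bound in [15] is $(nk/32)\log(k/16)$, for two hidden layers and $16\le k\le2^{n/2+2}$. The order $\Omega(nk\log k)$ for one hidden layer can also be deduced from [4], since sums of steep exponentials represent unions of half-spaces on finite sets.

## 4 Superlinear Lower Bound for Few Inputs

If the constant is allowed to depend on the activation, the number of inputs need not grow with $k$.

**Theorem 9.** *Let $\sigma$ be measurable and not a polynomial. There are $c_\sigma>0$ and $k_0$ such that $V_\sigma(n,k)\ge c_\sigma\,nk\log k$ for all $n\ge4$ and $k\ge k_0$.*

*Proof.* By Lemma 2 it suffices to treat spikes and ramps.

*Spikes.* Let $r$ be their order, and put $B=\lfloor k/(r+1)\rfloor$, $A=\lfloor\sqrt B\rfloor$ and $t=\lceil\log B\rceil$. For large $k$, each line $y=\alpha x+\beta$ with $\alpha\in[A]$ and $\beta\in[B]$ contains $t$ points of the grid $\Gamma=[t]\times[2B]$. We identify the line with these points.

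Select each line independently with probability $1/(4A)$. Call a selection *good* if it has between $B/8$ and $B$ lines and its union contains no unselected line. A grid point lies on at most $A$ lines, and two lines share at most one point. Hence a given line is covered by the other selected lines with probability at most $4^{-t}\le B^{-2}$. There are $AB$ lines, and the number selected is binomial with mean $B/4$. So for large $k$ the selection is good with probability at least $1/2$.

Each good selection has probability at most $(4A)^{-B/8}$, and different good selections have different unions. Thus the number of subsets of $\Gamma$ that are unions of at most $B$ lines is at least

$$\tfrac12(4A)^{B/8}\ge2^{(B\log B)/16}\ge2^{|\Gamma|/64}.$$

By Sauer's lemma (see [1]), a class of VC dimension $D\geq1$ induces at most $(em/D)^D$ dichotomies on $m\ge D$ points. Hence these unions shatter a set $\Gamma'\subseteq\Gamma$ of cardinality $\Omega(B\log B)$.

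Form $\lfloor n/3\rfloor$ blocks of three input coordinates. Place a copy $\{(x,y,1):(x,y)\in\Gamma'\}$ in each block, with zeros elsewhere. Given a labelling, choose in each block $B$ lines covering exactly the points labelled $1$, padding with the line $y=0$ if necessary.

Let $u_j$ be the linear form that equals $y-\alpha x-\beta$ for the $j$-th line of each block. Its values on the inputs are integers of absolute value at most $2B$. Use (1) with $M=2B$ and $\varepsilon=1/(3B)$. Then

$$-\tfrac12+\sum_{j=1}^B\gamma\,\Delta_h^r\sigma(b+au_j)$$

realizes the labelling with $(r+1)B\le k$ nodes.

*Ramps.* We use a result of Kupavskii, Mustafa and Pach [10], in the form stated in [4]. For integers $\ell,D\ge2$ there are $\lfloor D/2\rfloor(\ell+3)2^{\ell-2}$ axis-parallel boxes in $\mathbb R^D$ such that, for every subfamily, some set of $2^{\ell-1}$ points meets exactly the boxes of that subfamily.

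Take $D=\lfloor n/2\rfloor$ and $\ell=\lfloor\log k\rfloor+1$, and fix such a point set for every subfamily. After an order-preserving change of each coordinate, all corners and points are integral.

Choose $\rho$ for $\varepsilon=1/(3k)$, and put $H=2D\rho$. Following the lifting used in [4], represent the box $\prod_i[x_i,x_i']$ by the input $(H^{x_i},H^{-x_i'})_{i\le D}$. A point $z$ defines the linear form

$$u_z=\frac1{2D}\sum_{i=1}^D\bigl(H^{x_i-z_i}+H^{z_i-x_i'}\bigr).$$

Its value is at most $1$ if the box contains $z$, and at least $\rho$ otherwise. Take a ramp $g$ with $M$ exceeding all the finitely many values $\rho+u_z$. Then $g(\beta(1)+u_z)$ is within $\varepsilon$ of $1$ if the box contains $z$, and within $\varepsilon$ of $0$ otherwise. Summing over at most $k$ points and subtracting $1/2$ realizes any labelling of the $\Omega(nk\log k)$ boxes. □

## 5 Upper Bounds for Polynomial and Piecewise Polynomial Activations

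We next verify that polynomials must be excluded and that the constant in Theorem 1 cannot be raised. The counting argument is standard [3, 6]. We include it to keep track of the constant. A function is *piecewise polynomial* if it is a polynomial on each of the open intervals determined by finitely many breakpoints.

**Theorem 10.** *Let $W=k(n+2)+1$ be the number of parameters. If $\sigma$ is a polynomial, then $V_\sigma(n,k)=O(W)$. If $\sigma$ is piecewise polynomial and $k\ge2$, then*

$$V_\sigma(n,k)\le W\,(\log k+2\log\log k+O(1)).$$

*The implied constants depend only on $\sigma$.*

*Proof.* By Warren's theorem, in the form given in [6], any $m\ge W$ polynomials of degree at most $D\ge1$ in $W$ variables have at most $(8eDm/W)^W$ sign vectors in $\{-,0,+\}^m$. Suppose that $m=\lambda W$ points are shattered, where $\lambda\ge1$.

If $\sigma$ is a polynomial of degree at most $D$, the outputs are polynomials of degree at most $D+1$ in the parameters. Hence $2^\lambda\le8e(D+1)\lambda$, and $\lambda$ is bounded.

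Now let $\sigma$ have $K\ge1$ breakpoints and pieces of degree at most $D$. Comparing all weighted sums with all breakpoints involves $mkK$ affine functions of the parameters, and so has at most $(8eKk\lambda)^W$ outcomes. For each outcome, the outputs are fixed polynomials of degree at most $D+1$. Hence $2^\lambda\le(8e)^2K(D+1)\,k\lambda^2$, which gives the bound. □

Thus every piecewise polynomial $\sigma$ that is not a polynomial, such as the threshold function, satisfies $V_\sigma(n,k)=(1+o(1))\,nk\log k$ in the range of Theorem 1. Theorems 9 and 10 also give the characterization announced in the introduction.

**Corollary 11.** *Let $\sigma$ be measurable and fix $n\ge4$. Then $V_\sigma(n,k)=O(k)$ if and only if $\sigma$ is a polynomial.*

Measurability cannot simply be dropped. By the axiom of choice there is a nonzero additive function $\sigma$ on $\mathbb R$ with $\sigma(ab)=a\sigma(b)+b\sigma(a)$. It vanishes on the rationals, so it is not a polynomial. Yet every function in $\mathcal N_\sigma(n,k)$ is a linear combination of $1$, the $x_i$ and the $\sigma(x_i)$, whence $V_\sigma(n,k)\le2n+1$ for all $k$.

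Some restriction on $n$ is needed as well, since Descartes' rule of signs gives $V_{\exp}(1,k)=O(k)$.

## 6 Conclusions

Superlinear VC dimension is a property of all measurable non-polynomial activations, and one hidden layer with four inputs is enough to produce it. When $n\ge(\log k)^3$, each weight accounts for at least $(1-o(1))\log k$ shattered points, and this is best possible. The standard lower bounds on sample size in terms of the VC dimension [1] therefore apply to all these networks. With unrestricted weights and $n\ge4$, no continuous activation gives a one-hidden-layer network both universal approximation and a distribution-free sample complexity linear in the number of weights.

Several questions remain. We do not know whether Theorem 9 holds for all measurable non-polynomial activations with two or three inputs, or whether Theorem 1 holds when $n$ and $k$ tend to infinity independently. Our constructions may need very large weights and say nothing about norm-bounded networks. Finally, Corollary 8 addresses only the lower-bound side of the question raised in [15]. The upper bound for one hidden layer of product units that follows from Karpinski and Macintyre [8] and Khovanskii's theory [7] is $O(n^2k^4)$, and we have not improved it.
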